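# Independent Random Features for Semigroup Kernels in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast random features are usually built from structured matrices, which make the features dependent. We show that for semigroup kernels this sacrifice is unnecessary. For the exponential-semigroup kernel we give a new representation by products of error functions. Its features are i.i.d., lie in $[0,1]$ and are exactly unbiased, and $D$ of them can be evaluated at $x$ to accuracy $\eta$ in expected time $O(\mathrm{nnz}(x)+D\log^{3/2}(1/\eta))$. A variant covers the reciprocal-semigroup, entropy and exponential $\chi^2$ kernels with constant relative variance. We then drop the product assumption. For every permutation-invariant semigroup kernel in dimension $d$, the original i.i.d. random Laplace features, stochastically rounded, can be sampled exactly in expected time $O(\mathrm{nnz}(x)\log d+D\log^3(dD))$. The time stays near-linear even for inputs chosen with knowledge of the weights. A comparable result without symmetry would refute the online matrix-vector conjecture.

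## 1 Introduction

The random features method replaces a kernel by an average of $D$ products of random functions (Rahimi and Recht 2007). Most of its theory, from tail bounds to learning rates, assumes that these functions are independent. Evaluating them in dimension $d$ normally takes $O(dD)$ time. Structured matrices reduce this to $O(D\log d)$, but they correlate the features, so each guarantee must be proved again.

The difficulty is acute for semigroup kernels, which are designed for histograms and other nonnegative data. They have the form

$$k(x+y)=\int e^{-w^t(x+y)}\,p(dw),\qquad x,y\in\mathbb R_+^d, \tag{1}$$

where $p$ is a probability measure on $\mathbb R^d_+$ (Berg, Christensen, and Ressel 1984). Random Laplace features (Yang et al. 2014) are the coordinates of $e^{-Wx}$, where the rows of $W$ are drawn independently from $p$. Because the weights are nonnegative, the usual decorrelation by random signs is unavailable. Mukuta, Ushiku, and Harada (2018) therefore mixed several circulant matrices, accepting some dependence in return for speed.

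We ask whether any dependence has to be accepted. There is a reason to think so. The entries of an i.i.d. matrix with a non-atomic law are almost surely algebraically independent, so an arithmetic circuit for $x\mapsto Wx$ needs $dD$ constants.

However, a feature map does not have to compute $Wx$. Consider $k(z)=\exp(-\beta\sum_j\sqrt{z_j})$, the kernel in the experiments of Mukuta et al. Let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes of rate $\beta\sqrt\pi$ on $(0,\infty)$. We prove that

$$\phi(x)=\prod_{j:\,x_j>0}\ \prod_{r\in\Pi_j}\operatorname{erf}\!\Big(\frac r{\sqrt{x_j}}\Big)\quad\text{satisfies}\quad E[\phi(x)\phi(y)]=k(x+y). \tag{2}$$

The factors approach 1 at a Gaussian rate, so only a few of them matter. For general kernels we use positivity differently. The feature $e^{-w^tx}$ is the probability that no exponential clock has rung by time 1, and the first clock can be found without looking at most of the others.

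Our contributions are the following.

- We construct i.i.d., exactly unbiased features with near-linear evaluation time for both kernels considered by Yang et al. and Mukuta et al., and for several others (Theorems 1 and 2).
- For every permutation-invariant semigroup kernel, with no product or moment assumption, we sample the rounded i.i.d. Laplace features exactly in input-sparsity time (Theorem 3).
- We show that alternating circulant features need time of order $d/v$ to reach variance $v$, whereas ours need $d+1/v$ up to logarithms. We also show that symmetry cannot be dropped unless the online matrix-vector conjecture fails (Theorems 4 and 5).

Theorems 1 and 2 give ordinary feature maps. Theorem 3 is more general, but it uses fresh randomness for each input and stores $W$. All results are theoretical.

## 2 Background

We write $\mathrm{nnz}(x)$ for the number of nonzero coordinates of $x$, and inputs are given as lists of these coordinates. Arithmetic, comparisons, array accesses, uniform random numbers and the one-dimensional functions that appear below have unit cost. Reading the input and writing the output already takes $\Omega(\mathrm{nnz}(x)+D)$ time.

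The kernel (1) is *permutation-invariant* if $p$ is unchanged by permuting coordinates. This includes all product kernels $\prod_j k_1(z_j)$. It also includes non-product kernels such as $(1+\sum_j\sqrt{z_j})^{-1}$ and kernels with symmetric Dirichlet weights.

Two product kernels will recur.

- The *exponential-semigroup kernel* is $e^{-\Lambda(z)}$ with $\Lambda(z)=\beta\sum_jz_j^\alpha$. We allow any fixed $0<\alpha<1$, and implicit constants may depend on $\alpha$. The usual choice is $\alpha=1/2$.
- The *reciprocal-semigroup kernel* is $\prod_j\lambda/(\lambda+z_j)$. Its weights are exponential with variance $1/\lambda^2$.

The normalized kernel is $\bar k(x,y)=k(x+y)/\sqrt{k(2x)k(2y)}$. If $k(z)=\exp(-\sum_j\psi(z_j))$, put $h(s,t)=\psi(s)+\psi(t)-\psi(s+t)$. Then

$$\langle G_x,G_y\rangle=\sum_jh(x_j,y_j)\ \text{ for all }x,y\quad\Longrightarrow\quad \bar k(x,y)=e^{-\|G_x-G_y\|^2/2}. \tag{3}$$

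For an infinitely divisible weight law on $\mathbb R_+$, we have $\psi(s)=bs+\int(1-e^{-ws})\,\nu(dw)$. Here $\nu$ is the Lévy measure, and the variance of the law is $\int w^2\nu(dw)$.

We use one standard fact about a Poisson process $\Pi$ with intensity $\mu$ (Last and Penrose 2017). For complex $f\in L^1(\mu)$,

$$E\prod_{u\in\Pi}(1+f(u))=\exp\int f\,d\mu. \tag{4}$$

## 3 Related Work

Table 1 compares the methods.

**Table 1.** Evaluation time for $D$ features. The notation $\tilde O$ hides logarithms and, for Theorem 2, a polynomial in the input radius.

| Method | Kernels | Time | Independent |
|---|---|---|---|
| Random Laplace | all semigroup | $O(dD)$ | Yes |
| FastFood | radial | $O((d+D)\log d)$ | No |
| Alternating circulant ($m$ matrices) | product | $O(mD\log d)$ | No |
| Theorem 1 | exponential-semigroup | $\tilde O(\mathrm{nnz}(x)+D)$ | Yes |
| Theorem 2 | reciprocal, entropy, $\chi^2$ and others | $\tilde O(d+D)$ | Yes |
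| Theorem 3 (rounded) | permutation-invariant semigroup | $\tilde O(\mathrm{nnz}(x)+D)$ | Yes |

**Structured matrices.** FastFood is due to Le, Sarlós, and Smola (2013). Mahabadi, Silwal, and Wagner (2026) proved that it has nearly subgaussian error for radial kernels. Their features are dependent, and their analysis does not cover Eq. (1). Tensor sketches apply to product kernels, but the known guarantees cost time at least quadratic in the number of factors (Ahle et al. 2020; Cazeaux, Dupuy, and Figueroa Justiniano 2026).

**Histogram kernels.** Vedaldi and Zisserman (2012) factor homogeneous additive kernels by Fourier analysis in $\log x_j$. Vempati et al. (2010) compose a truncation of that factorization with random Fourier features. Our factorizations of $h$ are of the same general kind, but they are chosen to be localized. Products of a random number of linear forms appear in Kar and Karnick (2012). Lemma 2 uses the classical exponential vectors of Poisson space.

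**Poisson sampling.** Reading many Poisson processes as one merged stream is the idea behind fast weighted MinHash (Christiani 2020), which yields independent hashes for Jaccard similarity. Cohen (2017) and Pettie and Wang (2025) use exponential clocks and Lévy processes to sketch sums such as $\sum_j\psi(x_j)$. Cohen and Lewis (1999) sample from nonnegative matrix products, with effort proportional to the size of each output entry. We need a sample from every row, even when the rows have very different sizes.

**Sorted access.** The stopping rule in Theorem 3 is in the spirit of Fagin (1999). Randomly ordered rows are the model of Moffat and Takaoka (1987) for shortest paths, and lazily generated perturbations were used by Mussmann, Levy, and Ermon (2017). Stochastic rounding of features that have already been computed was studied by Zhang et al. (2019).

## 4 Independent Random Features

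### 4.1 Method

**Error-function features.** Let $\gamma$ have the gamma density $u^{-\alpha}e^{-u}/\Gamma(1-\alpha)$. Put $F(v)=P[\gamma^\alpha\le v]$ and $c=\beta\,\Gamma(1-\alpha)$. For independent Poisson processes $\Pi_{ij}$ of rate $c$ on $(0,\infty)$, define

$$\phi_i(x)=\prod_{j:\,x_j>0}\ \prod_{r\in\Pi_{ij}}F(r/x_j^\alpha),\qquad i=1,\dots,D. \tag{5}$$

For $\alpha=1/2$ we have $F=\operatorname{erf}$, which gives Eq. (2).

For fixed $j$, the union of $\Pi_{1j},\dots,\Pi_{Dj}$ is a Poisson process of rate $cD$ with independent uniform labels $i$. We call it stream $j$ and generate it in increasing order from exponential gaps. The streams can be stored, or regenerated from an ideal hash function keyed by $j$, as in MinHash.

Fix $0<\eta\le1/e$ and let $L=\ln(1/\eta)$. The computed features $\tilde\phi_i(x)$ are as follows. If $\Lambda(x)\ge L$, they are all 0. Otherwise, for each nonzero $x_j$, we read stream $j$ up to $r=(2Lx_j)^\alpha$ and multiply each factor into the feature named by its label.

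**Normalized features.** Let $G_x\in L^1(\mu)\cap L^4(\mu)$ be real functions and let $\rho>0$. Take a Poisson process $\Pi$ of intensity $\rho\mu$, with an independent uniform sign $\tau_u$ at each point, and set

$$\xi(x)=e^{-\|G_x\|_2^2/2}\prod_{u\in\Pi}\Big(1+\mathrm i\,\tau_u\frac{G_x(u)}{\sqrt\rho}\Big). \tag{6}$$

We use $D$ independent copies, each contributing its real and imaginary parts. The functions $G_x$ are specified in the proof of Theorem 2.

**Rounded Laplace features.** Let $W$ be a nonnegative $D\times d$ matrix and let $\ell=\ln(2dD)$. In preprocessing we sort each row in decreasing order, breaking ties at random, and let $a_{ij}\in\{1,\dots,d\}$ be the rank of $W_{ij}$ in row $i$. For each column $j$ and each power of two $A\le d$, we store the array $I_{j,A}$ of rows $i$ with $A\le a_{ij}<2A$. This takes $O(dD\ell)$ time and $O(dD)$ memory.

Given $x$, we sort its nonzero coordinates in decreasing order and let $b_j$ be the rank of $x_j$. Only entries $(i,j)$ with $x_j>0$ are considered from now on. Imagine an independent uniform variable $U_{ij}\in(0,1)$ at each of them. We want

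$$T_i=\min_{j}\frac{-\ln(1-U_{ij})}{W_{ij}x_j},\qquad Z_i(x)=\mathbf 1[T_i>1], \tag{7}$$

where a zero denominator or an empty minimum gives $+\infty$.

For powers of two $A\le d$ and $B\le\mathrm{nnz}(x)$, *block* $(A,B)$ consists of the entries with $A\le a_{ij}<2A$ and $B\le b_j<2B$. Its threshold is

$$\pi_{AB}=\min\Big(1,\ \frac{32\,\ell d}{AB}\Big).$$

To *open* an entry is to generate its $U_{ij}$. The algorithm has four steps.

1. Open all entries whose $U_{ij}$ is at most the threshold of their block. To do this, traverse each relevant array $I_{j,A}$ by geometric jumps with parameter $\pi_{AB}$, and draw $U_{ij}$ uniformly from $(0,\pi_{AB})$ at the entries hit.
2. Call $(A,B)$ *settled in row $i$* if $\pi_{AB}=1$, or if some opened entry of that row has $a_{ij}\le A$, $b_j\le B$ and $U_{ij}\le\pi_{AB}$.
3. If row $i$ has unsettled blocks, take the largest $A$ among them. Open all remaining entries of the row with $a_{ij}<2A$, drawing each $U_{ij}$ uniformly above its threshold.
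4. Evaluate Eq. (7) over the opened entries only.

### 4.2 Analysis

We analyze the three constructions in order. The first rests on an elementary identity, for which we claim no priority.

**Lemma 1.** *Let $\gamma'$ be an independent copy of $\gamma$. For all $s,t\ge0$,*

$$E\big[\max(s\gamma,t\gamma')^\alpha\big]=\frac{(s+t)^\alpha}{\Gamma(1-\alpha)}.$$

*Proof.* Multiplying the density of $\gamma$ by $u^\alpha$ gives $e^{-u}/\Gamma(1-\alpha)$. Hence

$$E[\gamma^\alpha;\ \gamma>v]=e^{-v}/\Gamma(1-\alpha),\qquad v\ge0. \tag{8}$$

This settles the case $st=0$. For $s,t>0$, Eq. (8) and $E e^{-v\gamma'}=(1+v)^{\alpha-1}$ give

$$E\big[(s\gamma)^\alpha;\ s\gamma>t\gamma'\big]=\frac{s^\alpha\,E e^{-t\gamma'/s}}{\Gamma(1-\alpha)}=\frac{s\,(s+t)^{\alpha-1}}{\Gamma(1-\alpha)}.$$

Adding the same expression with $s$ and $t$ exchanged proves the lemma. ∎

**Theorem 1.** *Let $k(z)=\exp(-\beta\sum_jz_j^\alpha)$, with any $d$ and any $\beta>0$. The functions $\phi_1,\dots,\phi_D$ are i.i.d., take values in $[0,1]$, and satisfy*

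$$E[\phi_i(x)\phi_i(y)]=k(x+y)\qquad\text{for all }x,y\in\mathbb R^d_+.$$

*The computed functions $\tilde\phi_i$ are also i.i.d. with values in $[0,1]$. For every $x$ they satisfy $E|\tilde\phi_i(x)-\phi_i(x)|\le\eta$, and all $D$ of them are obtained in expected time*

$$O\big(\mathrm{nnz}(x)+D\log^{1+\alpha}(1/\eta)\big).$$

*Proof.* Both $\phi_i$ and $\tilde\phi_i$ depend only on $\Pi_{i1},\dots,\Pi_{id}$, which gives independence. Read $F(r/0)$ as 1. Then $F(r/s^\alpha)F(r/t^\alpha)$ is the distribution function of $\max(s\gamma,t\gamma')^\alpha$ at $r$. By Eq. (4) and Lemma 1,

$$E[\phi_i(x)\phi_i(y)]=\exp\Big(-c\sum_j\int_0^\infty\big(1-F(r/x_j^\alpha)F(r/y_j^\alpha)\big)\,dr\Big)=e^{-\Lambda(x+y)}.$$

Taking $y=0$ shows that $E\phi_i(x)=e^{-\Lambda(x)}$. So if $\Lambda(x)\ge L$, the output 0 has mean error at most $\eta$.

Suppose that $\Lambda(x)<L$. All factors lie in $[0,1]$, so $\tilde\phi_i(x)-\phi_i(x)$ lies between 0 and the sum of $1-F(r/x_j^\alpha)$ over the omitted points. By Eq. (8), that sum has mean

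$$c\sum_jx_j^\alpha\,E\big(\gamma^\alpha-(2L)^\alpha\big)_+\le\Lambda(x)e^{-2L}\le Le^{-2L}\le\eta.$$

Apart from one stopping point per stream, the expected number of points read is

$$cD\sum_j(2Lx_j)^\alpha=\Gamma(1-\alpha)(2L)^\alpha D\,\Lambda(x)=O(DL^{1+\alpha}).\qquad∎$$

The computed features have bias at most $2\eta$, so Hoeffding's inequality gives

$$P\Big[\Big|\frac1D\sum_i\tilde\phi_i(x)\tilde\phi_i(y)-k(x+y)\Big|>\epsilon+2\eta\Big]\le2e^{-2D\epsilon^2}.$$

More generally, any result that needs only bounded i.i.d. features with the correct mean applies to Eq. (5) without a new proof. Examples are spectral bounds from matrix concentration and the learning rates of Rudi and Rosasco (2017), under their assumptions on the data.

We next consider relative error. For the exponential-semigroup kernel, a Laplace feature estimates $\bar k(x,x)$ with variance $\exp\big(2^\alpha(2-2^\alpha)\Lambda(x)\big)-1$. Eq. (6) replaces this exponential variance by a polynomial running time.

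**Lemma 2.** *The feature in Eq. (6) satisfies*

$$E\big[\xi(x)\overline{\xi(y)}\big]=e^{-\|G_x-G_y\|_2^2/2},\qquad E|\xi(x)|^4=e^{\|G_x\|_4^4/\rho}.$$

*Let $\tilde\xi(x)$ be obtained by using a real $\tilde G\in L^1\cap L^2$ in place of $G_x$ inside the product. If $\delta=(1+\|G_x\|_2)\|\tilde G-G_x\|_2\le1/4$, then $E|\tilde\xi(x)-\xi(x)|^2\le4\delta^2$.*

*Proof.* Apply Eq. (4) to the process of pairs $(u,\tau_u)$. The average over $\tau$ of $(1+\mathrm i\tau G_x/\sqrt\rho)(1-\mathrm i\tau G_y/\sqrt\rho)-1$ is $G_xG_y/\rho$, which gives the first identity. The second follows from $(1+G_x^2/\rho)^2-1=2G_x^2/\rho+G_x^4/\rho^2$.

Put $a=\langle G_x,\tilde G-G_x\rangle$ and $b=\|\tilde G-G_x\|_2^2$, so that $|a|\le\delta$ and $b\le\delta^2$. The first calculation gives

$$E|\tilde\xi(x)-\xi(x)|^2=1-2e^a+e^{2a+b}=(e^a-1)^2+e^{2a}(e^b-1)\le4\delta^2.\qquad∎$$

**Theorem 2.** *Let $R\ge1$ and $0<\eta\le1/2$. In each case below there are i.i.d. features $\xi_i$ that are exactly unbiased for the normalized kernel. On the stated inputs, $E|\xi_i(x)|^4\le e$, so the kernel estimate has variance at most $e/D$. The $D$ features can be evaluated, each with root mean square error at most $\eta$, in the stated expected time.*

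*(a) The exponential-semigroup kernel, on inputs with $\Lambda(x)\le R$, in time $O(\mathrm{nnz}(x)+DR^2\log(R/\eta))$.*

*(b) The entropy kernel, for which $\psi(s)=-\beta s\ln s$ (Cuturi, Fukumizu, and Vert 2005), and the kernel $\exp\big(-\beta\sum_j(x_j-y_j)^2/(x_j+y_j)\big)$, on inputs with $\beta\|x\|_1\le R$, in the same time.*

*(c) Every product kernel whose weight law is infinitely divisible with variance $0<\sigma^2<\infty$, including the reciprocal-semigroup kernel, on inputs with $\sigma\|x\|_1\le R$, in time $O\big((d\log 2d+DR^4)\log^2(dR/\eta)\big)$.*

*Proof.* We exhibit $G_x$ and apply Eq. (3) and Lemma 2. In every case the prefactor is computed from $\|G_x\|_2^2=\sum_jh(x_j,x_j)$.

For (a) and (b), take functions $G_x(j,r)=g(r/x_j^\alpha)$ on $\{1,\dots,d\}\times(0,\infty)$, with $\alpha=1$ in (b) and $G_x(j,\cdot)=0$ when $x_j=0$. The profiles $g$ and the measures are as follows.

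- In (a), use $g=1-F$ and the measure $c\,dr$. The inner product in one coordinate is $c\,E[\min(s\gamma,t\gamma')^\alpha]$. This equals $h(s,t)$ by Lemma 1 and the identity $\min(u,v)=u+v-\max(u,v)$.
- For the entropy kernel, use $g(v)=\int_v^\infty e^{-u}\,du/u$ and the measure $\beta\,dr$. Since $g(r/s)=\int_0^se^{-r/a}\,da/a$, Tonelli's theorem gives
$$\int_0^\infty g(r/s)g(r/t)\,dr=\int_0^s\!\!\int_0^t\frac{db\,da}{a+b}=(s+t)\ln(s+t)-s\ln s-t\ln t.$$
- For the $\chi^2$ kernel, use $g(v)=e^{-v}$ and the measure $4\beta\,dr$. The inner product in one coordinate is $h(s,t):=4\beta st/(s+t)$. Hence $\frac12\|G_x-G_y\|_2^2=\beta\sum_j(x_j-y_j)^2/(x_j+y_j)$.

In all three cases $g\in L^1\cap L^4$ and $g(v)\le e^{-v}$ for $v\ge1$. In (a), the tail bound holds because $\gamma$ is stochastically smaller than a standard exponential variable.

By scaling, $\|G_x\|_2^2$ and $\|G_x\|_4^4$ are $O(R)$, so some $\rho=O(R)$ gives the fourth-moment bound. Discarding $r>vx_j^\alpha$ changes $G_x$ by $O(\sqrt R\,e^{-v})$ in $L^2$. Thus $v=O(\log(R/\eta))$ makes $\delta\le\eta/2$. Reading merged streams as before visits $O(D\rho Rv)$ points in expectation.

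For (c), rescale so that $\sigma=1$, and pad $d$ to a power of two. Let $H$ be the Hadamard matrix with entries $\pm1$. Let $\mu$ be the law of an independent pair $(l,w)$, with $l$ uniform on $\{1,\dots,d\}$ and $w$ distributed as $w^2\nu(dw)$. Put

$$f_w(s)=\frac{1-e^{-ws}}w,\qquad G_x(l,w)=\sum_jH_{lj}f_w(x_j).$$

The columns of $H$ are orthogonal, so

$$\langle G_x,G_y\rangle=\sum_j\int(1-e^{-wx_j})(1-e^{-wy_j})\,\nu(dw)=\sum_jh(x_j,y_j).$$

Also $|G_x|\le\|x\|_1\le R$, so we take $\rho=R^4$. The $D$ processes then have $DR^4$ points in expectation, and we draw and store them in advance.

It remains to evaluate $G_x$ at these points. Fix an integer $q\ge1$ and drop the coordinates smaller than $R4^{-q}/d$. This changes $G_x$ by at most $R4^{-q}$. Cover the remaining range of values by $O(q+\log d)$ intervals $[a,2a]$, and interpolate $f_w$ at $q$ Chebyshev nodes in each interval. On $[a,2a]$,

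$$|f_w^{(q)}(s)|=w^{q-1}e^{-ws}\le(q-1)!\,a^{1-q}.$$

The interpolation error is therefore at most $2(a/4)^qa^{1-q}\le2s\,4^{-q}$, uniformly in $w$.

Write the interpolant as $\sum_tc_t(s)f_w(t)$, where $t$ runs over all $n=O(q(q+\log d))$ nodes. The coefficients $c_t$ do not depend on $w$. With $n$ fast Hadamard transforms we tabulate $\sum_jH_{lj}c_t(x_j)$ for all $l$ and $t$. Each value of $G_x$ is then available in $O(n)$ time, with error at most $3R4^{-q}$. Some $q=O(\log(R/\eta))$ makes $\delta\le\eta/2$. ∎

We now turn to the general result. Its proof uses only ranks, which is why neither moments nor the range of the weights enter the bounds.

**Theorem 3.** *For every nonnegative $W$ and $x$, the outputs $T_1,\dots,T_D$ are independent exponential variables with rates $(Wx)_i$. In particular, the bits $Z_i(x)$ are independent with means $e^{-(Wx)_i}$.*

*Suppose that the rows of $W$ are drawn independently from any permutation-invariant probability measure on $\mathbb R_+^d$. Then:*

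*(a) For each fixed $x$, the expected time is $O(\mathrm{nnz}(x)\log 2d+D\ell^3)$.*

*(b) With probability at least $1-1/(4dD)$ over $W$ and the preprocessing, the following holds for all $x\in\mathbb R^d_+$ simultaneously. The expected time, over the variables $U_{ij}$, is $O((d+D)\ell^3)$.*

*Proof.* **Exactness.** Steps 1 and 3 draw the opened variables from their correct conditional laws. We may therefore regard the algorithm as reading part of a complete i.i.d. array $(U_{ij})$.

Let $(i,j)$ be an entry that is never opened, and let $(A,B)$ be its block. Then $U_{ij}>\pi_{AB}$, so $\pi_{AB}<1$. By Step 3, the block is settled in row $i$. Hence some opened entry $(i,j')$ satisfies

$$a_{ij'}\le A\le a_{ij},\qquad b_{j'}\le B\le b_j,\qquad U_{ij'}\le\pi_{AB}<U_{ij}.$$

Its ratio in Eq. (7) is no larger than that of $(i,j)$. Step 4 thus returns the true minimum, which is exponential with rate $\sum_jW_{ij}x_j$. The minima of different rows depend on disjoint variables, so they are independent.

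**Costs of the steps.** Sorting $x$ and starting the traversals takes $O(\mathrm{nnz}(x)\log 2d)$ time. Each entry opened in Step 1 costs $O(1)$. Given the ranks, the expected number of these entries is

$$\sum_{A,B}\pi_{AB}\sum_{j:\,B\le b_j<2B}|I_{j,A}|. \tag{9}$$

Step 2 takes a further $O(\ell^2)$ time per row, using prefix minima of the opened $U_{ij}$ on the grid of pairs $(A,B)$. Step 3 takes a further $O(A)$ time for each unsettled triple $(i,A,B)$. The number of pairs $(A,B)$ is $O(\ell^2)$, and it is also at most $d^2$.

**Thin rows.** By permutation invariance and random tie-breaking, the rank vectors $(a_{ij})_j$ are independent uniform permutations. Consider a pair with $\pi_{AB}<1$, and put $\theta=AB/d$, so that $\theta>32\ell$. For a set $S$ of $B$ columns, call row $i$ *thin for $(A,S)$* if

$$|\{j\in S:a_{ij}\le A\}|<\theta/2.$$

This count is hypergeometric with mean $\theta$. The Chernoff bound applies to it (Hoeffding 1963), so a row is thin with probability at most $e^{-\theta/8}$.

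Now take $S=\{j:b_j\le B\}$. Thresholds are nonincreasing in $A$ and $B$, so Step 1 opens every entry with $a_{ij}\le A$, $j\in S$ and $U_{ij}\le\pi_{AB}$. In a row that is not thin, $(A,B)$ is therefore unsettled with probability at most

$$(1-\pi_{AB})^{\theta/2}\le e^{-16\ell}. \tag{10}$$

**Proof of (a).** We have $E|I_{j,A}|\le DA/d$. Each pair $(A,B)$ thus contributes at most $32\ell D$ to the mean of (9). A triple $(i,A,B)$ is unsettled with probability at most $e^{-4\ell}+e^{-16\ell}$. The expected cost of Step 3 is then $O(Dd^3e^{-4\ell})=O(1)$.

**Proof of (b).** We use two properties of the ranks, neither of which involves $x$.

The first is that $|I_{j,A}|\le2DA/d+3\ell$ for all $j$ and $A$. Each size is binomial with mean at most $DA/d$, so $Ee^{|I_{j,A}|}\le e^{2DA/d}$. Each inequality therefore fails with probability at most $e^{-3\ell}$.

The second is that at most $64\ell d/A$ rows are thin for $(A,S)$, for every pair with $\pi_{AB}<1$ and every $S$ of size $B$. Fix $(A,B)$ and let $t=\lceil64\ell d/A\rceil$. Since $D\le e^{\theta/16}$, the probability that some $S$ has $t$ thin rows is at most

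$$d^B\big(De^{-\theta/8}\big)^t\le e^{B\ell-\theta t/16}\le e^{-3B\ell}\le e^{-3\ell}.$$

By a union bound, both properties hold except with probability $2d^2e^{-3\ell}\le1/(4dD)$.

Assume that they hold, and let $x$ be arbitrary. By the first property, (9) is at most

$$\sum_{A,B}(64\ell D+3\ell B)=O(D\ell^3+d\ell^2).$$

By the second, thin rows cost $O(A)\cdot64\ell d/A=O(\ell d)$ in Step 3 for each pair $(A,B)$, and $O(d\ell^3)$ in total. By Eq. (10), the other rows cost $O(1)$ in expectation. ∎

The effect of rounding can be described exactly.

**Corollary 1.** *Let $k$ be a permutation-invariant semigroup kernel and let $z=x+y$. For independent calls on $x$ and $y$ with the same $W$,*

$$\sum_iZ_i(x)Z_i(y)\sim\mathrm{Binomial}\big(D,k(z)\big).$$

*If each feature vector is averaged over $n$ calls, the kernel estimate is unbiased and has variance at most*

$$\frac{k(2z)-k(z)^2}D+\frac{k(z)-k(2z)}{nD}.$$

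*Proof.* Given a row $w$, put $a=e^{-w^tx}$ and $b=e^{-w^ty}$. The product of the two bits has conditional mean $ab$, and $E[ab]=k(z)$. The rows are independent, which proves the first claim. The product of the two averages has conditional second moment

$$ab\Big(a+\frac{1-a}n\Big)\Big(b+\frac{1-b}n\Big)\le a^2b^2+\frac{ab(1-ab)}n.$$

Taking expectations proves the second claim. ∎

The first term is the variance of unrounded random Laplace features. If a stored feature vector is multiplied by itself, its mean exceeds $k(2x)$ by the known amount $(k(x)-k(2x))/n\le1/(4n)$. In expectation, rounding therefore adds only a small diagonal term to a Gram matrix.

Conditional on $W$, Hoeffding's inequality also places the rounded estimate within $\sqrt{\ln(2/\delta)/(2D)}$ of the unrounded one with probability $1-\delta$. This holds even for inputs chosen after seeing $W$.

## 5 Comparison and Limits

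### 5.1 Alternating Circulant Features

A block of alternating circulant features uses $W_{ij}=w^{(l_j)}_{i-j}$, with subscripts taken modulo $d$. The weights $w^{(l)}_t$ are i.i.d., and the labels $l_j$ are independent and uniform on $\{1,\dots,m\}$. Mukuta et al. argue that the correlations decay exponentially in $d$ when $k_1$ is fixed, and they note that $k_1$ varies with $d$ in practice. When the kernel value is held fixed instead, the correlations do not decay.

**Theorem 4.** *Let $k$ be the exponential-semigroup kernel with $\alpha=1/2$, and let all coordinates of $z=x+y$ be equal. With $D/d$ independent blocks, the alternating circulant estimate has variance at least*

$$(2-\sqrt2)\,\Lambda(z)\,k(z)^2\,\frac d{mD}.$$

*Proof.* Fix rows $i,i'$ of one block. They share one weight for each $t$ with $l_{i-t}=l_{i'-t}$. Let $N$ be the number of such $t$, so that $EN\ge d/m$. A shared weight contributes $k_1(2z_1)$ to the joint expectation in place of $k_1(z_1)^2$. Using $e^u\ge1+u$, we obtain

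$$E\big[e^{-(Wz)_i-(Wz)_{i'}}\big]=k(z)^2\,E\,e^{(2-\sqrt2)\Lambda(z)N/d}\ge k(z)^2\Big(1+\frac{(2-\sqrt2)\Lambda(z)}m\Big).$$

Subtract $k(z)^2$, average over $i$ and $i'$, and divide by the number of blocks. ∎

At $k(z)=1/2$, variance $v$ thus requires $mD=\Omega(d/v)$, which is the cost of dense Laplace features. Theorems 1 and 3 reach variance $v$ in time $\tilde O(\mathrm{nnz}(x)+1/v)$.

### 5.2 Kernels Without Symmetry

The last result concerns arbitrary feature maps, whether or not they are rounded, independent or unbiased.

**Theorem 5.** *Let $0<\epsilon<1/2$. Suppose that an algorithm is given $D$ and a finite list of vectors in $\mathbb R^d_+$, which defines $k$ through the uniform measure on the list. Suppose that, after polynomial preprocessing, it evaluates a randomized map $\Phi:\mathbb R_+^d\to\mathbb R^D$ in expected time $O((d+D)^{3/2-\epsilon})$, with*

$$E\big(\langle\Phi(x),\Phi(y)\rangle-k(x+y)\big)^2\le1/D\qquad\text{for all }x\ne y.$$

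*Then any $M\in\{0,1\}^{n\times n}$ can be preprocessed in polynomial time so that, for Boolean vectors $u$ and $v$, one can decide with high probability whether $u^tMv=0$ in expected time $O(n^{2-\epsilon}\log n)$.*

Such a data structure would refute the online matrix-vector conjecture (Henzinger et al. 2015).

*Proof.* Cut $M$ into strips of $N=\lceil\sqrt n\rceil$ rows, padding with zero rows. For a strip with rows $M_1,\dots,M_N$, use the list

$$w_i=\ln(4N)\,(M_i,e_i)\in\mathbb R_+^{n+N}$$

and $D=160N^2$. Restrict $u$ to the strip, assume $v\neq0$, and put $x=(v,0)$ and $y=(0,\mathbf 1-u)$. Then

$$Nk(x+y)=\big|\{i:u_i=1,\ M_iv=0\}\big|+\vartheta,\qquad0\le\vartheta\le1/4.$$

By Chebyshev's inequality, $N\langle\Phi(x),\Phi(y)\rangle$ is within $1/4$ of this value with probability at least $9/10$, and it then determines the count. The strip contributes zero to $u^tMv$ exactly when the count equals $\sum_iu_i$. We take the median of $O(\log n)$ independent copies for each of the $O(\sqrt n)$ strips. Since $d+D=O(n)$, the time bound follows. ∎

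## 6 Conclusion

For semigroup kernels, speed does not require dependent features. The standard kernels have exactly unbiased i.i.d. features that can be evaluated in near-linear time. For every permutation-invariant kernel, the original Laplace features can be sampled in rounded form in input-sparsity time. The positivity that rules out sign flipping is what makes this sampling possible.

Two questions remain open. We do not know whether rounding can be avoided for every product kernel while keeping both independence and near-linear time. We also have not reduced the $O(dD)$ memory used in Theorem 3.
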